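# The Limit of Private Filtering and Subsampling in Time: A Sharp Asymptotic Constant for Stationary Gaussian Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Count time-series such as traffic flow tend to be smooth, and each person contributes to at most $I$ of their $T$ time steps. Koga, Meehan and Chaudhuri use these facts to reduce the noise needed for differential privacy (DP) by filtering and subsampling in time. We determine how much *any* mechanism can gain under their participation limit. Our results are asymptotic, with $I\to\infty$, $I/T\to\beta$, and fixed $(\epsilon,\delta)$ with $\delta$ small. The counts are modeled as an unknown level plus $\sqrt I$ times a stationary Gaussian process with a fixed, continuous, positive spectrum.

We prove that a suitable filter, followed by Gaussian noise and Wiener smoothing, minimizes mean squared error among all $(\epsilon,\delta)$-DP mechanisms up to a factor $1-2\delta$. It is exactly optimal in the limit once $\delta$ is small enough for the spectrum. For $\beta\le0.371$, the largest possible saving over the smoothed Gaussian mechanism is a factor of $2.1677\ldots$, again up to $1-2\delta$, and seasonal signals approach it. For mean absolute error our bounds differ by a further $0.8\%$. The original algorithm, with its noise calibration and linear interpolation, obtains none of the saving in squared error.

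## 1 Introduction

A highway sensor that reports a car count every five minutes produces data that planners need and that can expose a driver's routine. Suppose each driver is counted at no more than $I$ of the $T$ time steps. The Gaussian mechanism then hides a driver by adding noise of variance proportional to $I$ to every count, which is costly over a long observation period.

Koga et al. (2022) propose to filter the signal, keep each time step with probability $p$, add noise, and interpolate. A driver appears in few of the retained steps, so less noise suffices. They leave utility guarantees and the choice of interpolation to future work. This raises a broader question: how much accuracy could be gained from better filters, better sampling schemes, or an entirely different mechanism?

The appropriate baseline is the Gaussian mechanism followed by smoothing, since smoothing costs no privacy. Our answer rests on two observations about it.

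The first is that subsampling loses observations at least as fast as it removes noise. The second is that a filter can do better, because participation is binary. A driver cannot contribute a sinusoid. The closest they can come is a square wave, and at most $46.14\%$ of a square wave's energy lies at its fundamental frequency. A filter can therefore amplify one frequency band by a factor approaching $2.1677\ldots$ in power without increasing the sensitivity.

Our main result shows that nothing else helps. It concerns stationary Gaussian signals with a fixed continuous positive spectrum and unknown level, in the limit $I\to\infty$ with $\delta$ small. Up to a factor $1-2\delta$, no $(\epsilon,\delta)$-DP mechanism has smaller mean squared error than the best filter. The mechanism may be biased or nonlinear, may sample adaptively, and may read individual records. We also compute the best filter's largest possible gain for every limiting participation rate $\beta=\lim I/T$. At the parameters of the real-data experiments of Koga et al., namely $(\epsilon,\delta)=(0.5,10^{-4})$ and $\beta=0.1$, the largest gain of any mechanism in our model is $2.168$ to three decimal places.

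### 1.1 Related Work

Placing Gaussian noise between two filters is due to Le Ny and Pappas (2014). Le Ny (2013) optimizes the first filter against a Wiener smoother for event-level privacy. Our algorithm has this architecture. What we add is its optimality among all mechanisms under a participation limit, and the sharp bound on its gain. Lebeda (2025) exploits the nonnegativity of contributions to save an asymptotic factor of four in variance when $I=T$.

Gaussian mechanisms are known to be optimal up to polylogarithmic factors for linear queries and convolutions (Nikolov et al., 2013; Fawaz et al., 2013). They are optimal up to factors depending on the privacy parameters in large-sample and unbiased settings (Edmonds et al., 2020; Nikolov and Tang, 2024). Such bounds cannot answer our question, since the whole available gain is a small constant.

The closest exact result is that of Wei et al. (2026), following Dong et al. (2021). They show that Gaussian noise is asymptotically optimal among *additive-noise* mechanisms when neighboring inputs may differ by any vector in a Euclidean ball. We treat arbitrary mechanisms, binary contributions, and signals with prior structure. Our tangent-line condition on $\delta$ plays the same role as their supporting-line condition.

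Our lower bound is a tracing attack (Bun et al., 2014; Dwork et al., 2015; Cai et al., 2023), analyzed in the manner of Le Cam's third lemma (van der Vaart, 1998). Its conclusion resembles the van Trees inequality. The random padding of the dataset follows an idea of Bhaskara et al. (2012). The Airy function is known to minimize Fisher information under an absolute-moment constraint (Ernst, 2017; Alghamdi et al., 2023). Work on Cayley graphs shows that binary vectors witness the eigenvalues of a circulant matrix up to a constant (Kohayakawa et al., 2016; Conlon and Zhao, 2017).

Finally, Räisä et al. (2024) and Miranda-Pascual et al. (2026) find that sampling *records* does not improve utility in the settings they study. Chen et al. (2023) sample coordinates to save communication. Our Proposition 1 is an elementary counterpart for time steps.

## 2 Preliminaries and Problem Setting

An individual is a vector in $\mathcal D=\{d\in\{0,1\}^T:|d|\le I\}$, where $|d|=\sum_td_t$. A dataset is a finite multiset of individuals, and its count signal $x$ is their sum. Two datasets are neighbors if one is obtained from the other by adding an individual.

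**Definition 1.** A mechanism $M$ is $(\epsilon,\delta)$-DP if $\Pr\{M(D)\in E\}\le e^\epsilon\Pr\{M(D')\in E\}+\delta$ for all neighbors $D,D'$ and all events $E$.

Fix $\epsilon>0$ and $0<\delta<1/2$. With $\Phi$ the standard normal distribution function, let
$$h(u)=\Phi\Big(\frac{\sqrt u}2-\frac\epsilon{\sqrt u}\Big)-e^\epsilon\,\Phi\Big(-\frac{\sqrt u}2-\frac\epsilon{\sqrt u}\Big).$$
This function increases from $h(0)=0$ to $h(\infty)=1$. Define $\mu>0$ by $h(\mu^2)=\delta$.

**Theorem 1 (Gaussian mechanism; Balle and Wang, 2018).** *We have*
$$h(u)=\sup_E\big[\Pr\{\mathcal N(\sqrt u,1)\in E\}-e^\epsilon\Pr\{\mathcal N(0,1)\in E\}\big].$$
*Adding independent $\mathcal N(0,\sigma^2)$ noise to each coordinate of a function with $L_2$-sensitivity $\Delta$ is $(\epsilon,\delta)$-DP if and only if $\sigma\ge\Delta/\mu$.*

Frequencies $\omega$ lie in $\mathbb R/\mathbb Z$, and unmarked integrals are over this circle. We write $C_T(f)$ for the $T\times T$ circulant matrix with eigenvalue $f(k/T)$ on the vector $(e^{2\pi itk/T})_t$. For even $f\ge0$, the filter $A=C_T(\sqrt f)$ has squared sensitivity $\max_{d\in\mathcal D}d^\top C_T(f)d$.

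The algorithm of Koga et al. uses a circulant filter $A$ with $\ell_1$-normalized rows, so $\|A\|\le1$. It puts each time step in a set $J$ independently with probability $p$, adds $\mathcal N(0,\sigma^2)$ noise to $(Ax)_J$, and interpolates. For $\epsilon<1$ its noise variance is at least $\alpha^2I/\mu^2$, where $\alpha^2\ge p$ comes from an upper-tail bound on the sampled sensitivity. In particular, $\sigma^2\ge pI/\mu^2$.

## 3 Limits of Filtering and Subsampling

We first state the model. We then consider subsampling, filtering, and arbitrary mechanisms in turn. The proofs are in Appendix A.

### 3.1 Assumptions

**Assumption 1.** As $T\to\infty$, the participation limit satisfies $I\le T$, $I\to\infty$ and $I/T\to\beta\in[0,1]$.

**Assumption 2.** The counts are $x_t=\max(0,\lfloor\xi_t\rfloor)$, where $\xi=m\mathbf 1+\sqrt I\,X$. The level $m\ge I$ is unknown. The vector $X$ consists of $T$ consecutive values of a centered stationary Gaussian process whose spectral density $S$ is fixed, known, continuous and strictly positive.

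The scale $\sqrt I$ makes the signal comparable to the privacy noise. The density $S$ is positive whenever $X$ includes some white observation noise. Assumption 2 is used only to measure accuracy, and privacy is required on all datasets. The normalized errors are
$$\mathrm{MSE}_T(M)=\sup_{m\ge I}\frac{\mathbb E\|M(D)-x\|_2^2}{I\,T},\qquad \mathrm{MAE}_T(M)=\sup_{m\ge I}\frac{\mathbb E\|M(D)-x\|_1}{\sqrt I\,T}.$$
If $M$ reads records and not only counts, then for each $x$ we take the worst dataset $D$ with that count signal.

**Assumption 3.** There is $u_*>\mu^2$ such that $h(u_*)\ge1/2$ and $h(u)\ge\delta+h'(\mu^2)(u-\mu^2)$ for all $u\in[0,u_*]$.

This says that $\delta$ is small. For each $\epsilon$ it holds for all sufficiently small $\delta$, and $u_*$ can be taken arbitrarily large as $\delta\to0$. At $(\epsilon,\delta)=(0.5,10^{-4})$ it holds with $u_*=40$. Appendix B verifies these statements.

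### 3.2 Error Reduction by Subsampling

Keeping a fraction $p$ of the time steps at a fraction $p$ of the noise variance leaves the average precision unchanged. It also makes the precision random, which cannot reduce the error of a linear reconstruction. This statement needs none of the assumptions above.

**Proposition 1.** *Let $x$ be any random signal with finite second moments. Filter with $\|A\|\le1$, subsample at rate $p$, and add Gaussian noise of variance $\sigma^2\ge pI/\mu^2$. Every reconstruction that is affine given $J$ has mean squared error at least that of the Gaussian mechanism with variance $I/\mu^2$ followed by the best affine smoother.*

This is consistent with the experiments of Koga et al., whose Gaussian baseline is not smoothed.

### 3.3 Error Reduction by Filtering

To gain anything, the noise must be calibrated to binary patterns instead of to the spectral norm of the filter.

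**Definition 2.** An even trigonometric polynomial $f\ge0$ is *admissible* if
$$\limsup_{T\to\infty}\ \frac1I\max_{d\in\mathcal D}d^\top C_T(f)d\le1.$$

Admissible functions form a convex set containing the constant $1$. Define
$$R(f)=\int\frac{d\omega}{1/S(\omega)+\mu^2f(\omega)},\qquad W=R(1),\qquad V=\inf_{f\text{ admissible}}R(f).$$
Section 3.4 shows that $W$ is the error of the smoothed Gaussian mechanism and $V$ is that of the best filter.

A $0/1$ square wave with duty cycle $q$ has power $g(q)=2\sin^2(\pi q)/\pi^2$ at its fundamental frequency. The ratio $g(q)/q$ is largest at $q_*=0.3710\ldots$, the root of $\tan\pi q=2\pi q$ in $(0,1/2)$. Put
$$\kappa(\beta)=\begin{cases}q_*/g(q_*)=2.1677\ldots&\text{if }\beta\le q_*,\\ \beta/g(\beta)&\text{if }q_*\le\beta\le1/2,\\ \pi^2\beta/2&\text{if }\beta\ge1/2.\end{cases}$$

**Theorem 2.** *Under Assumption 1, every admissible $f$ satisfies $f\le\kappa(\beta)$, and $\sup_fF(f)=\kappa(\beta)$ for $F(f)=f(\omega_0)$ at any irrational frequency $\omega_0$. Consequently*
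$$\sup_S\ W/V=\kappa(\beta),$$
*where $S$ ranges over continuous, strictly positive spectral densities.*

### 3.4 Algorithm

> **Algorithm 1.** *Input:* counts $x$, spectrum $S$, and a strictly positive admissible $f$.
>
> 1. Set $A=C_T(\sqrt f)$ and $\Delta_A^2=\max\{I,\max_{d\in\mathcal D}\|Ad\|_2^2\}$.
> 2. Compute $z=Ax+\mathcal N(0,(\Delta_A/\mu)^2\,\mathrm{Id})$.
> 3. Let $H$ be $C_T\big(\mu^2fS/(1+\mu^2fS)\big)$ with its eigenvalue at frequency zero replaced by $1$.
> 4. Output $HA^{-1}z$.

The choice $f=1$ gives the smoothed Gaussian mechanism.

**Proposition 2.** *Algorithm 1 is $(\epsilon,\delta)$-DP. Under Assumptions 1 and 2, its errors satisfy $\mathrm{MSE}_T\to R(f)$ and $\mathrm{MAE}_T\to\sqrt{2R(f)/\pi}$. A suitable sequence of filters attains the limits $V$ and $\sqrt{2V/\pi}$.*

### 3.5 Lower Bound for All Mechanisms

Let $-a_1=-1.01879\ldots$ be the largest zero of the derivative of the Airy function $\mathrm{Ai}$, and put $c_{\rm Ai}=(16a_1^3/27)^{1/2}=0.7916\ldots$. For comparison, $\sqrt{2/\pi}=0.7978\ldots$.

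**Theorem 3.** *Under Assumptions 1–3, every sequence of $(\epsilon,\delta)$-DP mechanisms satisfies*
$$\liminf_{T\to\infty}\mathrm{MSE}_T\ge\gamma V,\qquad\liminf_{T\to\infty}\mathrm{MAE}_T\ge\gamma\,c_{\rm Ai}\sqrt V,$$
*where $\gamma=1-2\delta\big(1-V(u_*-\mu^2)/2\big)_+\ge1-2\delta$.*

For fixed $S$ and $\epsilon$, Theorem 2 keeps $V$ bounded away from zero as $\delta\to0$. We may therefore take $\gamma=1$ for all sufficiently small $\delta$, and then the optimal mean squared error converges to exactly $V$.

The proof has three parts. Duality turns the optimal filter into a distribution over short participation patterns that this filter hides least well. An individual assembled from many independent such patterns can be traced by a statistic that is asymptotically a mixture of Gaussians, whatever the mechanism does. Privacy then bounds the Fisher information of the mechanism's errors, which controls both losses.

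Combining Theorems 2 and 3 with Proposition 2 gives our answer.

**Corollary 1.** *Under Assumptions 1–3, let $\mathrm{OPT}=\liminf_T\inf_M\mathrm{MSE}_T(M)$, with $M$ ranging over all $(\epsilon,\delta)$-DP mechanisms. Then*
$$\kappa(\beta)\le\sup_S\frac W{\mathrm{OPT}}\le\frac{\kappa(\beta)}{1-2\delta}.$$
*The corresponding largest gain in mean absolute error lies between $\sqrt{\kappa(\beta)}$ and $1.008\sqrt{\kappa(\beta)}/(1-2\delta)$.*

## 4 Examples

We illustrate the results by asking which signals allow the full gain, and how much is available from oversampling alone.

### 4.1 Seasonal Signals

The proof of Theorem 2 shows that the full gain is approached when $S$ has a tall, narrow peak at a nonzero frequency, which may be arbitrarily low. For $\beta\le q_*$, most of the gain is available from a very simple filter. The scaled difference $(x_t-x_{t-\ell})/\sqrt2$ has $f(\omega)=1-\cos2\pi\ell\omega$, and
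$$d^\top C_T(f)d=|d|-\sum_td_td_{t+\ell}\le I.$$
At the highway sensor, taking $\ell$ to be twelve hours halves the noise variance at the daily frequency.

### 4.2 Oversampled Signals with a Flat Spectrum

Much less can be gained when the signal fills a whole band of low frequencies.

**Proposition 3.** *Let Assumption 1 hold with $\beta=0$, and let $S$ be constant on $[-\Omega,\Omega]$, where $0<\Omega\le1/12$. Then*
$$V\ge0.82\Big(W-\int_{\Omega<|\omega|\le1/2}S\Big).$$

When the power outside the band is negligible compared with $W$, Theorem 3 thus limits the gain of every mechanism to $1.22/(1-2\delta)$, however heavily the signal is oversampled.

## 5 Conclusion and Future Work

For stationary Gaussian counts with a large participation limit, filtering accounts for essentially all of the possible improvement over the smoothed Gaussian mechanism. The largest such improvement is $\kappa(\beta)$.

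Our bounds are limits for a fixed spectrum. They do not cover signals whose memory is comparable to $I$, or non-Gaussian signals such as rare bursts. It also remains open to obtain rates of convergence, to compute the optimal filter efficiently, and to close the $0.8\%$ gap for absolute error.

## A Proof of Results

Let $K_n(\omega)=\frac1n|\sum_{j=0}^{n-1}e^{2\pi ij\omega}|^2$ be the Fejér kernel. With time indices taken modulo $T$, Parseval's identity gives
$$d^\top C_T\big(K_n(\cdot-\omega_0)\big)d=\frac1n\sum_t\Big|\sum_{j=0}^{n-1}d_{t+j}e^{-2\pi ij\omega_0}\Big|^2.\tag{1}$$
We write $\Sigma=\mathrm{Cov}(X)$, whose eigenvalues lie in $[\min S,\max S]$. Rounding and clipping are negligible on the scale $\sqrt I$, because
$$\mathbb E(x_t-\xi_t)^2=O(1)\quad\text{uniformly in }t\text{ and }m\ge I.\tag{2}$$

### A.1 Proof of Proposition 1

Let $\Psi=\mathrm{Cov}(x)$, let $\Pi_J$ be the coordinate projection onto $J$, and put $F_J=A^\top\Pi_JA/\sigma^2$. Given $J$, the least total squared error of an affine estimator is $\mathcal R(F_J)$, where
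$$\mathcal R(F)=\operatorname{tr}\big[\Psi^{1/2}(\mathrm{Id}+\Psi^{1/2}F\Psi^{1/2})^{-1}\Psi^{1/2}\big].$$
Matrix inversion is convex and decreasing on positive definite matrices, so $\mathcal R$ is convex and decreasing. Moreover $\mathbb EF_J=pA^\top A/\sigma^2\preceq(\mu^2/I)\mathrm{Id}$. Hence $\mathbb E\mathcal R(F_J)\ge\mathcal R((\mu^2/I)\mathrm{Id})$, which is the error of the Gaussian mechanism with the best affine smoother. ∎

### A.2 Proof of Theorem 2

Write $\kappa=\kappa(\beta)$.

**Every admissible $f$ is at most $\kappa$.** Fix an irrational $\omega$ and put $q=\min\{\max(\beta,q_*),1/2\}$. Let $\chi$ be the indicator of an arc of length $q$. Set $d_t=\chi(t\omega)$ for $t<N$ and $d_t=0$ otherwise, where $N\le T$ is as large as possible subject to $|d|\le I$. By Weyl equidistribution, $N/I\to1/\max(q,\beta)$.

Since $f$ has finitely many Fourier coefficients, equidistribution also gives
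$$\frac{d^\top C_T(f)d}N\to\sum_j\hat f(j)\int\chi(y)\chi(y+j\omega)\,dy=\sum_{k\in\mathbb Z}|\hat\chi(k)|^2f(k\omega)\ge g(q)f(\omega).$$
The last step keeps only $k=\pm1$. Admissibility forces $f(\omega)\le\max(q,\beta)/g(q)=\kappa$, and continuity extends this to all $\omega$.

**The value $\kappa$ is approached.** Fix an irrational $\omega_0$ and $\eta>0$. We claim that for large $n$, every $a\in\{0,1\}^n$ with density $q=|a|/n$ satisfies
$$2\Big|\frac1n\sum_ja_je^{-2\pi ij\omega_0}\Big|^2\le g(q)+\eta q.\tag{3}$$
If $q\le\eta/2$, the left side is at most $2q^2\le\eta q$. In general, for every phase $y$,
$$\frac1n\sum_ja_j\cos2\pi(j\omega_0+y)\le q\cos\pi q+\frac1n\sum_j\big(\cos2\pi(j\omega_0+y)-\cos\pi q\big)_+.$$
By equidistribution and equicontinuity, the right side is $\sin(\pi q)/\pi+o(1)$ uniformly in $y$ and $q$. Maximizing over $y$ proves (3) for $q>\eta/2$ as well.

Let $\Gamma(q)=q/\kappa(q)$. This function is the tangent to $g$ through the origin on $[0,q_*]$, equals $g$ on $[q_*,1/2]$, and is constant afterwards. Since $g$ is concave on $[1/4,3/4]$, the function $\Gamma$ is a concave nondecreasing majorant of $g$.

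Put $f_0=\frac1n[K_n(\cdot-\omega_0)+K_n(\cdot+\omega_0)]$, so that $f_0(\omega_0)\ge1$. For $d\in\mathcal D$, let $q_t$ be the density of the window $(d_t,\dots,d_{t+n-1})$. Then $\sum_tq_t\le I$. By (1), (3) and Jensen's inequality,
$$d^\top C_T(f_0)d\le\sum_t\big(\Gamma(q_t)+\eta q_t\big)\le T\,\Gamma(I/T)+\eta I=I\big(1/\kappa+\eta+o(1)\big).$$
Thus $f_0/(1/\kappa+\eta)$ is admissible, and its value at $\omega_0$ is at least $1/(1/\kappa+\eta)$.

**The ratio $W/V$.** Since $f\le\kappa$ and $\kappa\ge1$, we have $V\ge W/\kappa$. Conversely, let $0<\kappa'<\kappa$. Choose an admissible $f$ and a symmetric open neighborhood $O$ of $\pm\omega_0$ on which $f\ge\kappa'$. Let $\chi\ge0$ be even, continuous, and positive exactly on $O$. For $S=j\chi+1/j$ we have $V\le|O|/(\kappa'\mu^2)+1/j$, whereas $W\to|O|/\mu^2$ as $j\to\infty$. Hence $\sup_SW/V\ge\kappa'$. ∎

### A.3 Proof of Proposition 2

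Privacy follows from Theorem 1 and post-processing. Admissibility gives $\Delta_A^2/I\to1$. Since $H\mathbf 1=\mathbf 1$, the error divided by $\sqrt I$ is
$$(H-\mathrm{Id})X+\frac{HA^{-1}(z-Ax)}{\sqrt I}+\frac{(H-\mathrm{Id})(x-\xi)}{\sqrt I}.$$
The last term is negligible by (2). The first two terms form a centered Gaussian vector whose law does not depend on $m$.

We have $\|\Sigma-C_T(S)\|_F=o(\sqrt T)$. Indeed, the two matrices differ in $O(1)$ entries when $S$ is a trigonometric polynomial, and uniform approximation gives the general case. Put $\phi=\mu^2fS/(1+\mu^2fS)$. The covariance of the Gaussian vector is then within Frobenius distance $o(\sqrt T)$ of
$$C_T\Big((1-\phi)^2S+\frac{\phi^2}{\mu^2f}\Big)=C_T\Big(\frac1{1/S+\mu^2f}\Big).$$
Its diagonal entries therefore converge to $R(f)$ in mean square over $t$, which gives both limits.

Replacing $f$ by $(1-\eta)f+\eta$ shows that strictly positive filters approach $V$. A diagonal sequence attains it. ∎

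### A.4 Proof of Theorem 3

#### A.4.1 A finite filter design problem

Fix $n\ge2$. For a vector indexed by $k=1,\dots,n-1$, write $\langle y\rangle=\frac1n\sum_{k=1}^{n-1}y_k$. Products, powers and inequalities of such vectors are taken coordinatewise. Let $s_k=(K_n*S^{-1})(k/n)$, and let $\hat a$ be the unitary discrete Fourier transform of $a\in\{0,1\}^n$.

Call nonnegative weights $\nu=(\nu_a)$ on the nonzero patterns *feasible* if
$$\sum_a\nu_a|a|\le n\qquad\text{and}\qquad\beta\sum_a\nu_a\le1.$$
Put $c(\nu)_k=\sum_a\nu_a|\hat a_k|^2$, and let $\mathcal C$ be the compact convex set of these vectors for feasible $\nu$. Define
$$\mathcal F=\{\varphi\ge0:\langle\varphi c\rangle\le1\text{ for all }c\in\mathcal C\},\qquad V_n=\min_{\varphi\in\mathcal F}\big\langle(s+\mu^2\varphi)^{-1}\big\rangle.$$
Unit weight on a pattern with a single one gives $\mathbf 1/n\in\mathcal C$, so $\mathcal F$ is compact. Parseval's identity gives $\mathbf 1\in\mathcal F$. By strict convexity the minimizer $\varphi^*$ is unique, and hence symmetric under $k\mapsto n-k$. Set
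$$b=(s+\mu^2\varphi^*)^{-1},\qquad\lambda^2=\langle\varphi^*b^2\rangle.$$

**Lemma 1.**

*(a) $V_n=\langle b\rangle=\langle b^2s\rangle+\mu^2\lambda^2$, and $\lambda^2\ge V_n^2$.*

*(b) There are feasible weights $\nu$, invariant under cyclic shifts, with $b^2\le\lambda^2c(\nu)$.*

*(c) $\liminf_nV_n\ge V$.*

*Proof.* (a) The identity follows from $b=b^2(s+\mu^2\varphi^*)$. First-order optimality gives
$$\langle\varphi b^2\rangle\le\lambda^2\quad\text{for all }\varphi\in\mathcal F.\tag{4}$$
Taking $\varphi=\mathbf 1$ yields $\lambda^2\ge\langle b^2\rangle\ge\langle b\rangle^2$.

(b) Suppose $b^2/\lambda^2$ lies outside the closed convex set $\mathcal C-\mathbb R_+^{n-1}$. A strictly separating vector $\varphi$ must be nonnegative and nonzero, so we may scale it to have $\max_{c\in\mathcal C}\langle\varphi c\rangle=1$. Then $\varphi\in\mathcal F$ and $\langle\varphi b^2\rangle>\lambda^2$, contradicting (4). So suitable weights exist. Averaging them over cyclic shifts preserves feasibility and $c(\nu)$.

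(c) Put $\varphi_0^*=0$ and $f_n(\omega)=\frac1n\sum_{k=0}^{n-1}\varphi_k^*K_n(\omega-k/n)$. Let $N=\max(I,\beta T)=(1+o(1))I$. Given $d\in\mathcal D$, let $N\nu_a$ be the number of its $T$ cyclic windows of length $n$ that equal $a$. These weights are feasible, so (1) gives
$$d^\top C_T(f_n)d=N\langle\varphi^*c(\nu)\rangle\le N.$$
Hence $f_n$ is admissible.

The functions $K_n(\omega-k/n)/n$, for $0\le k<n$, sum to one, and each has integral $1/n$. With $\tilde s_n(\omega)=\frac1n\sum_{k=0}^{n-1}s_kK_n(\omega-k/n)$, Jensen's inequality gives
$$\int\frac1{\tilde s_n+\mu^2f_n}\le V_n+\frac{\max S}n.$$
The Fejér kernels concentrate at zero, so $\tilde s_n\to1/S$ uniformly. Therefore $V\le R(f_n)\le V_n+o(1)$. ∎

#### A.4.2 The tracing argument

From now on $n$ is fixed and $T\to\infty$. Implied constants may depend on everything except $T$, $I$ and the mechanism.

We first turn the given mechanism $M$ into one that reads only counts. Let $m_0=T2^T$. Given $x$ with $\min_tx_t\ge m_0$, build a dataset as follows. Give each $d\in\mathcal D$ with $|d|\ge2$ an independent multiplicity, uniform on $\{0,\dots,T-1\}$. Then add individuals with $|d|=1$ until the count signal is $x$. Let $\tilde M(x)$ be the output of $M$ on this dataset. For all other $x$, put $\tilde M(x)=0$.

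For $\min_tx_t\ge m_0$ and nonzero $d\in\mathcal D$, shifting the multiplicity of $d$ by one couples the datasets for $x$ and $x+d$ as neighbors, except with probability at most $1/T$. Hence, for every measurable $F$ with values in $[0,1]$,
$$\mathbb EF(\tilde M(x+d))\le e^\epsilon\,\mathbb EF(\tilde M(x))+\delta+1/T.\tag{5}$$
If $M$ already reads only counts, one can take $m_0=0$ and $\tilde M=M$.

Draw the level $m$ uniformly from $[m_0+T,m_0+2T]$, independently of $X$. The event $\mathcal E=\{\min_t\xi_t\ge m_0\}$ has probability tending to one. Let $Y=\tilde M(x)$, and let $r=(\xi-Y)/\sqrt I$ be the vector of residuals.

**Lemma 2.** *Let $\psi:\mathbb R\to\mathbb R$ be bounded with a bounded Lipschitz derivative, and put*
$$Q_T=\frac1T\sum_t\big(2\psi'(r_t)-\psi(r_t)^2\big).$$
*Every subsequence has a further subsequence along which $Q_T$ converges in law to some $Q$. On the same probability space as $Q$ there is a random variable $U\in[0,\infty]$ with*
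$$\mathbb Eh(U)\le\delta\qquad\text{and}\qquad Q\le\frac1{V_n}+\frac{\lambda^2(U-\mu^2)}{V_n^2}.$$

*Proof.* **Step 1: the individual.** Take $\nu$ from Lemma 1(b), write $c=c(\nu)$, and put
$$\rho=\min\Big\{\frac{I-I^{2/3}}T,\ \frac1{\sum_a\nu_a}\Big\}.$$
Feasibility gives $\rho T/I\to1$.

Split time into $\lfloor T/n\rfloor$ full blocks of length $n$ and fewer than $n$ singleton blocks. Draw $d$ independently across blocks and independently of $(m,X,Y)$. On a full block, $d$ equals $a$ with probability $\rho\nu_a$ and is zero otherwise. By shift invariance, all these coordinates have the same mean $\bar q\le\rho$. On a singleton block, $d_t$ is Bernoulli with mean $\bar q$. Since $\mathbb E|d|\le I-I^{2/3}$ and $\mathrm{Var}|d|\le nI$, we have $\Pr\{d\in\mathcal D\}\to1$.

Put $\tilde d=(d-\bar q\mathbf 1)/\sqrt I$. On a full block, its covariance is circulant with eigenvalue $\rho c_k/I$ at each $k\ne0$. Define real symmetric block-diagonal matrices $B$ and $G$ as follows. On full blocks they are circulant, with eigenvalues $b_k$ and $b_k/c_k$ respectively at $k\ne0$, and eigenvalue zero at $k=0$. On singleton blocks they vanish.

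Lemma 1(b) gives $\mathrm{Cov}(G\tilde d)\preceq(\rho\lambda^2/I)\mathrm{Id}$. Adding an independent centered Gaussian vector to each block of $G\tilde d$, we obtain a vector $v$ with
$$\mathrm{Cov}(v)=\frac{\rho\lambda^2}I\,\mathrm{Id},\qquad\mathbb E[v\tilde d^\top]=\frac\rho I\,B.\tag{6}$$
The block pairs $(\tilde d_j,v_j)$ are independent and centered. The entries of $\tilde d$ are at most $I^{-1/2}$ in absolute value, and $I\le T$. Therefore
$$\mathbb E\|(\tilde d_j,v_j)\|_2^k=O(T^{-1}I^{1-k/2})\qquad(k=2,3,4).\tag{7}$$

For any deterministic matrix $N$ with $\|N\|=O(1)$ and any $y,y'\in\{\tilde d,v\}$, we have
$$\mathrm{Var}(y^\top Ny')=O(1/I),\qquad\mathrm{Var}(X^\top NX/T)=O(1/T).\tag{8}$$
The second bound is the usual one for Gaussian quadratic forms. For the first, the diagonal blocks contribute $O(1/I)$ by (7). Off-diagonal terms belonging to different unordered pairs of blocks are uncorrelated, and they contribute $O(\|N\|_F^2/T^2)=O(1/T)$.

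**Step 2: the statistic.** Pass to a subsequence along which
$$\tfrac1T\operatorname{tr}(B\Sigma^{-1}B)\to P,\qquad\operatorname{tr}\big(\Sigma^{-1}\mathrm{Cov}(\tilde d)\big)\to\tau.$$
Both sequences are bounded, and $P>0$. For every vector $y$,
$$y^\top\Sigma^{-1}y=\max_z\,(2y^\top z-z^\top\Sigma z)\le\int\frac{|\sum_ty_te^{2\pi it\omega}|^2}{S(\omega)}\,d\omega.$$
So $\Sigma^{-1}$ is dominated by the Toeplitz matrix with symbol $1/S$. Evaluating the trace in the Fourier basis of each block, and using Lemma 1(a), gives
$$P\le\langle b^2s\rangle=V_n-\mu^2\lambda^2.\tag{9}$$

Let $w=B\Sigma^{-1}X$. By (8), $\|w\|_2^2/T\to P$ in probability. Applying $\psi$ coordinatewise, define
$$\theta_1=\frac1T\sum_t\psi'(r_t),\qquad\theta_2=\frac{\|\psi(r)\|_2^2}T,\qquad\theta_3=\frac{\psi(r)^\top w}{TP},\qquad Z=v^\top\big(\psi(r)-\theta_3w\big).$$
The vector $\theta$ is tight, so we may assume that it converges in law to some $\Theta$. Then $Q_T=2\theta_1-\theta_2$ converges in law to $Q=2\Theta_1-\Theta_2$.

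We compare the law of $(\theta,Z)$ when $Y=\tilde M(x)$ with its law when $Y=\tilde M(x+d)$. Expectations in the second case are written $\mathbb E_{\rm in}$. Both cases use the same formulas, including $r=(\xi-Y)/\sqrt I$. Conditioning on $(m,X,d,v)$ and applying (5) gives, for $F$ with values in $[0,1]$,
$$\mathbb E_{\rm in}F(\theta,Z)\le e^\epsilon\,\mathbb EF(\theta,Z)+\delta+o(1).\tag{10}$$

**Step 3: the individual is absent.** Let $\Lambda=\tilde d^\top\Sigma^{-1}X$. Given $(m,X,Y)$, the pair $(Z,\Lambda)$ is a sum of independent centered block terms. By (7), their third absolute moments sum to
$$O(I^{-1/2})\cdot\frac1T\sum_t\big(1+|\theta_3w_t|^3+|(\Sigma^{-1}X)_t|^3\big)=o_p(1).$$
By (6) and (8), the conditional second moments are
$$\mathrm{Var}\,Z=\lambda^2(\theta_2-\theta_3^2P)+o_p(1),\qquad\mathrm{Var}\,\Lambda=\tau+o_p(1),$$
$$\mathrm{Cov}(Z,\Lambda)=\frac\rho I\big(\psi(r)-\theta_3w\big)^\top w=o_p(1).$$
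Lyapunov's central limit theorem, applied to conditional characteristic functions, gives
$$(\theta,Z,\Lambda)\Rightarrow(\Theta,\sigma N_1,\sqrt\tau N_2),\qquad\sigma^2=\lambda^2(\Theta_2-\Theta_3^2P)\ge0.\tag{11}$$
Here $N_1,N_2$ are standard normal and $\Theta,N_1,N_2$ are independent.

**Step 4: the individual is present.** Replacing $(m,X)$ by $(m+\bar q,X+\tilde d)$ turns $\xi$ into $\xi+d$. On $\mathcal E$ it turns $x$ into $x+d$. The laws of $m+\bar q$ and $m$ differ by at most $1/T$ in total variation. Given $(d,v)$, the law of $X+\tilde d$ has density
$$L=\exp\big(\Lambda-\tfrac12\tilde d^\top\Sigma^{-1}\tilde d\big)$$
with respect to the law of $X$. Changing variables,
$$\mathbb E_{\rm in}F(\theta,Z)=\mathbb E\big[L\,F(\theta^\circ,Z^\circ)\big]+o(1),\tag{12}$$
where $(\theta^\circ,Z^\circ)$ is computed from $r^\circ=r-d/\sqrt I$ and $w^\circ=w-B\Sigma^{-1}\tilde d$.

Both perturbations have Euclidean norm $O_p(1)$, so $\theta^\circ-\theta=o_p(1)$. Let $D_\psi=\mathrm{diag}(\psi'(r_t))$. Taylor's formula gives
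$$v^\top\big(\psi(r)-\psi(r^\circ)\big)=v^\top D_\psi\tilde d+\frac{\bar q}{\sqrt I}\,v^\top D_\psi\mathbf 1+O\Big(\frac{\|v\|_2\sqrt{|d|}}I\Big).$$
By (6), the last two terms are $O_p(I^{-1/2})$. For the first term, condition on $r$ and use (6) and (8). Since $B_{tt}=V_n$ on full blocks,
$$v^\top D_\psi\tilde d=\frac\rho I\operatorname{tr}(D_\psi B)+o_p(1)=V_n\theta_1+o_p(1).$$
In the same way, $v^\top(w-w^\circ)=v^\top B\Sigma^{-1}\tilde d=P+o_p(1)$, and $v^\top w=O_p(1)$. Together these give
$$Z^\circ=Z-(V_n\theta_1-P\theta_3)+o_p(1).$$

By (8), $L$ converges jointly with (11) to $\exp(\sqrt\tau N_2-\tau/2)$. Both $L$ and this limit are nonnegative with mean one, so $L$ is uniformly integrable. The limit is independent of $(\Theta,N_1)$. For continuous $F$, equation (12) therefore yields
$$\mathbb E_{\rm in}F(\theta,Z)\to\mathbb EF(\Theta,\sigma N_1-\Delta),\qquad\Delta=V_n\Theta_1-P\Theta_3.$$

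**Step 5: privacy of the limit.** Passing to the limit in (10),
$$\mathbb EF(\Theta,\sigma N_1-\Delta)\le e^\epsilon\,\mathbb EF(\Theta,\sigma N_1)+\delta.$$
This holds for continuous $F$ with values in $[0,1]$. It extends to measurable $F$ by approximation in $L^1$ of the sum of the two laws.

Let $U=\Delta^2/\sigma^2$, with $0/0=0$. Choose the optimal likelihood-ratio test for each value of $\Theta$. Theorem 1 then gives $\mathbb Eh(U)\le\delta$.

If $U=\infty$, the claimed bound on $Q$ is trivial. Otherwise $|\Delta|=\sigma\sqrt U$. Substituting $\Theta_1=(P\Theta_3+\Delta)/V_n$ and $\Theta_2=P\Theta_3^2+\sigma^2/\lambda^2$, we get
$$Q\le P\Big(\frac{2\Theta_3}{V_n}-\Theta_3^2\Big)+\Big(\frac{2\sigma\sqrt U}{V_n}-\frac{\sigma^2}{\lambda^2}\Big)\le\frac{P+\lambda^2U}{V_n^2}.$$
Inequality (9) completes the proof. ∎

#### A.4.3 From tracing to error

Put $\ell_2=V_n$ and $\ell_1=c_{\rm Ai}\sqrt{V_n}$.

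**Lemma 3.** *For $j\in\{1,2\}$ and $\eta>0$, there is a compactly supported $\psi$ with Lipschitz derivative such that*
$$2\psi'(y)-\psi(y)^2\ge\frac1{V_n}\Big[1+\frac2j\Big(1-\frac{|y|^j}{\ell_j}\Big)\Big]-\eta\qquad\text{for all }y.$$

*Proof.* We first find an unbounded $\psi_0$ that gives equality with $\eta=0$. For $j=2$, take $\psi_0(y)=y/V_n$.

For $j=1$, put $k=(3/(4a_1V_n))^{1/2}$ and $\phi(y)=\mathrm{Ai}(k|y|-a_1)$, and take $\psi_0=-2\phi'/\phi$. The function $\phi$ is positive. Since $\mathrm{Ai}'(-a_1)=0$, it is twice differentiable with a locally Lipschitz second derivative. The equation $\mathrm{Ai}''(z)=z\,\mathrm{Ai}(z)$ gives
$$2\psi_0'-\psi_0^2=-\frac{4\phi''}\phi=4k^2a_1-4k^3|y|=\frac3{V_n}-\frac{2|y|}{V_n\ell_1}.$$

In both cases $\psi_0'=o(\psi_0^2)$ as $|y|\to\infty$. For $j=1$ this follows from the last display and the standard asymptotic $\mathrm{Ai}'(z)/\mathrm{Ai}(z)\sim-\sqrt z$.

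Choose $y_0$ so large that $\psi_0'\le\psi_0^2/4$ for $|y|\ge y_0$. Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to $0$ for $|y|\le y_0$ and to $1$ for $|y|\ge2y_0$, with $|\zeta'|\le2/y_0$. For $\psi=(1-\zeta^2)\psi_0$,
$$\begin{aligned}(2\psi'-\psi^2)-(2\psi_0'-\psi_0^2)&=(2\zeta^2-\zeta^4)\psi_0^2-2\zeta^2\psi_0'-4\zeta\zeta'\psi_0\\&\ge\tfrac12\zeta^2\psi_0^2-4\zeta\zeta'\psi_0\ \ge\ -8(\zeta')^2.\end{aligned}$$
This is at least $-\eta$ when $y_0$ is large. ∎

We now finish the proof of Theorem 3. Let $\mathrm{err}_2=\mathrm{MSE}_T$ and $\mathrm{err}_1=\mathrm{MAE}_T$. Averaging the inequality of Lemma 3 over the residuals gives
$$\frac1T\sum_t|r_t|^j\ge\ell_j\Big(1-\frac j2\big(V_n(Q_T+\eta)-1\big)\Big)_+.$$
The right side is a continuous function of the uniformly bounded variable $Q_T$. Restricting it to $\mathcal E$ therefore changes its expectation by $o(1)$. On $\mathcal E$, the vector $Y$ is the output of $M$ on a dataset with count signal $x$. By (2) and the triangle inequality, measuring error from $x$ instead of $\xi$ does not change the limit.

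Apply Lemma 2 to a subsequence attaining $\liminf\mathrm{err}_j$. We obtain
$$\liminf_T\frac{\mathrm{err}_j}{\ell_j}\ge\mathbb E\big(1-\vartheta(U-\mu^2)\big)_+-V_n\eta,\qquad\vartheta=\frac{j\lambda^2}{2V_n}\ge\frac{V_n}2,\tag{13}$$
where the bound on $\vartheta$ comes from Lemma 1(a).

Let $p_*=\Pr\{U>u_*\}$. Since $\mathbb Eh(U)\le\delta$ and $h(u_*)\ge1/2$, we have $p_*\le2\delta$. Assumption 3 and the monotonicity of $h$ give
$$\begin{aligned}h'(\mu^2)\,\mathbb E[U-\mu^2;\,U\le u_*]&\le\mathbb E[h(U)-\delta;\,U\le u_*]\\&\le-\mathbb E[h(U)-\delta;\,U>u_*]\\&\le-p_*\,h'(\mu^2)(u_*-\mu^2).\end{aligned}$$
The expectation in (13) is therefore at least
$$1-p_*+\vartheta p_*(u_*-\mu^2)\ge1-2\delta\big(1-V_n(u_*-\mu^2)/2\big)_+.$$
Let $\eta\to0$. The resulting lower bound on $\liminf\mathrm{err}_j$ is a continuous nondecreasing function of $V_n$. Letting $n\to\infty$ and applying Lemma 1(c) proves the theorem. ∎

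### A.5 Proof of Proposition 3

Let $f$ be admissible and fix an integer $\ell\ge1$. Since $I=o(T)$, an individual can consist of $\lfloor I/\ell\rfloor$ runs of $\ell$ ones, separated cyclically by more than $\deg f$. Each run contributes $\ell\int fK_\ell$ to $d^\top C_T(f)d$. Hence $\int fK_\ell\le1$.

Let $S_0$ be the value of $S$ on the band. By the Cauchy–Schwarz inequality,
$$R(f)\ge\frac{\big(\int_{-\Omega}^\Omega\sqrt{K_\ell}\big)^2}{\int_{-\Omega}^\Omega(1/S_0+\mu^2f)K_\ell}\ge\frac{\big(\int_{-\Omega}^\Omega\sqrt{K_\ell}\big)^2}{1/S_0+\mu^2}.$$
Since $\pi\Omega<0.3$, we can choose $\ell$ with $y=\pi\ell\Omega\in[2,2.3]$. Write $\mathrm{Si}(y)=\int_0^y t^{-1}\sin t\,dt$. The bound $\sqrt{K_\ell(\omega)}\ge\sin(\pi\ell\omega)/(\pi\omega\sqrt\ell)$ gives
$$R(f)\ge\frac{2\,\mathrm{Si}(y)^2}{\pi y}\cdot\frac{2\Omega}{1/S_0+\mu^2}.$$

The derivative of the first factor has the sign of $2\sin y-\mathrm{Si}(y)$, which decreases on $[2,2.3]$. So this factor is smallest at an endpoint. Since $\mathrm{Si}(2)>1.6054$ and $\mathrm{Si}(2.3)>1.7222$, it exceeds $0.82$. The second factor is the band's contribution to $W$, and the rest of $W$ is at most the integral of $S$ outside the band. ∎

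## B Miscellany

### B.1 When Assumption 3 Holds

Differentiation gives
$$h'(u)=\frac{\Phi'(\sqrt u/2-\epsilon/\sqrt u)}{2\sqrt u},\qquad(\log h')'(u)=\frac{4\epsilon^2-4u-u^2}{8u^2}.$$
Thus $h$ is convex up to $u_\epsilon=2\sqrt{1+\epsilon^2}-2$ and concave afterwards. If $\mu^2\le u_\epsilon$, the tangent at $\mu^2$ lies below $h$ on $[0,u_*]$ as soon as it does so at $u_*$.

As $\delta\to0$, both $\mu$ and $h'(\mu^2)$ tend to zero. Every fixed $u_*$ with $h(u_*)\ge1/2$ therefore satisfies Assumption 3 for all sufficiently small $\delta$.

For $(\epsilon,\delta)=(0.5,10^{-4})$, we have $h(0.17^2)>1.01\times10^{-4}$. Hence $\mu^2<0.17^2<u_\epsilon$ and $h'(\mu^2)\le h'(0.17^2)<0.02$. At $u_*=40$ the tangent is below $0.81$, whereas $h(40)>0.99$.
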